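# A Conjugate Gradient Algorithm with Chebyshev Rates for Convex Constrained Linear Equations and Image Restoration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper extends the conjugate gradient (CG) method to linear equations $Ky=b$ that have a solution in a given closed convex set. An iteration takes one product with $K$, one with $K^T$, and one exact projection onto the set intersected with five linear constraints. The method stores a fixed number of vectors, uses no step size, spectral estimate or restart, and coincides with CGLS when there is no constraint.

After $k$ iterations the residual is at most $LR/(2k+1-\ln(k+1))$, where $L=\|K\|$ and $R$ is the initial distance to the solution set. A variant attains $LR/(2k+1)$, which in high dimension is exactly the best guarantee of any deterministic method using $2k$ products. Under an error bound with condition number $\kappa$, the main method reduces the residual by at least the factor $e\,((\kappa-1)/(\kappa+1))^k$, and this rate is also optimal. With full orthogonalization and growing storage, the residual is at most $\sigma_{k+1}(K)R$.

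We deduce a local complexity bound for smooth nonlinear equations under an error bound. We also give a version with prescribed coefficients, which needs spectral bounds and keeps the classical Chebyshev error estimates in the presence of any maximal monotone term, such as the $\ell_1$ term of image restoration.

*Mathematics Subject Classification.* 65F10, 65K05, 90C25, 90C52.

*Key words and phrases.* Conjugate gradient, Convex constraints, Projection map, Optimal complexity, Image restoration.

## 1. INTRODUCTION

Let $\mathcal A\subseteq\mathbf R^n$ be a nonempty closed convex set and let $H:\mathbf R^n\to\mathbf R^m$. We study the problem of finding $y\in\mathcal A$ with

$$H(y)=0. \tag{1.1}$$

Our main concern is the affine case $H(y)=Ky-b$. It contains nonnegative deblurring, compressive sensing over an $\ell_1$ ball, and the optimality conditions of linear programming.

When $\mathcal A=\mathbf R^n$, a standard solver is the least squares form (CGLS) of the CG method of Hestenes and Stiefel [12]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $K$, let $L=\sigma_1$, and let $\kappa$ be the ratio of the largest to the smallest nonzero one. Let $R$ be the distance from the starting point $y_0$ to the solution set. Without knowing any of these numbers, CGLS produces points $x_k$ with

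$$\|H(x_k)\|\le\frac{LR}{2k+1},\qquad \|H(x_k)\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|H(y_0)\|,\qquad \|H(x_k)\|\le\sigma_{k+1}R. \tag{1.2}$$

Many methods have been designed to carry this efficiency over to (1.1). For monotone $H$, CG-like directions are usually combined with the projection step of Solodov and Svaiter [26]. For example, Muangchoo and Phiangsungnoen [20] hybridized the Polak–Ribière–Polyak, Liu–Storey, Fletcher–Reeves (FR) and conjugate descent (CD) parameters. They corrected the direction to obtain an exact descent identity, proved global convergence, and applied the method to image restoration. Analyses of this kind use only descent and boundedness of the direction. They can give rates (see [16]), but they show no gain from the CG term.

A second approach, going back to Polyak [23], runs CG on successive faces of a box. Dostál and Schöberl [5] proved a linear rate for such a method, but it depends on the condition number of the Hessian rather than on its square root. Schmelzer and Stoll [25] recently treated nonnegativity by placing CG inside an outer loop, and Vollebregt [27] proposed a bound constrained CG iteration. Censor, Petra and Schnörr [3] noted that CG does not apply directly under nonnegativity constraints and that the convergence theory of [27] was open.

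A third approach minimizes $\frac12\|H\|^2$ by an accelerated method [2, 14, 17], with restarts when an error bound holds [21, 24]; see [1] for a primal-dual analogue. This gives the orders $O(LR/k)$ and $O(\kappa\ln(1/\varepsilon))$. These guarantees fall short of the first two bounds in (1.2) by constant factors in the iteration count, and they do not improve when the singular values decay.

Starting from the descent identity of [20], we construct a CG method for an arbitrary closed convex $\mathcal A$. For a solvable affine problem, and with exact projections onto $\mathcal A$ intersected with five linear constraints, we prove the following.

- The method is CGLS when $\mathcal A=\mathbf R^n$.
- It satisfies the first bound in (1.2) up to a logarithmic term in the denominator. A variant satisfies that bound exactly.
- Under an error bound, which now defines $\kappa$, it satisfies the second bound with $e$ in place of $2$.
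- With full orthogonalization, which adds one constraint per iteration, it satisfies the third bound.

The first two bounds match the lower bounds for unconstrained equations. In this sense a convex constraint does not increase the worst-case number of matrix products. We know of no earlier method with these guarantees.

Several ingredients are borrowed. The projected points generalize those of Craig's method [4]; see [11] for a related projection view of CG. The output is obtained by minimal residual smoothing [28]. Past information is kept in half-spaces, as in Haugazeau's method [10] and Lan's level methods [17], and we use a reflection, as in the Peaceman–Rachford method [18]. The new device is a pair of points, one averaged and one reflected, whose bisecting hyperplane keeps all solutions on one side.

Section 2 describes the algorithm and Section 3 analyses it. Section 4 compares it with other methods through lower bounds. Sections 5 and 6 treat nonlinear equations and image restoration.

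**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $H_k$ for $H(y_k)$, and $P_C[\cdot]$ for the projection onto a closed convex set $C$. The Chebyshev polynomial of degree $k$ is $T_k$, and $\sigma_j=0$ for $j>\operatorname{rank}K$. Arithmetic is exact.

## 2. THE CONSTRAINED CG METHOD

In Sections 2–4, $H(y)=Ky-b$ with $K\in\mathbf R^{m\times n}$. Consider the FR direction

$$d_0=-H_0,\qquad d_k=-H_k+\frac{\|H_k\|^2}{\|H_{k-1}\|^2}d_{k-1},\qquad\text{so that}\qquad \frac{d_k}{\|H_k\|^2}=-\sum_{j=0}^k\frac{H_j}{\|H_j\|^2}. \tag{2.3}$$

In [20] the identity $H_k^Td_k=-\|H_k\|^2$, under which FR and CD agree, is obtained by adding a multiple of $H_k$ to the direction. For (2.3), the identity says that $H(y_k)^Td_{k-1}=0$. This is a linear condition on $y_k$ that every solution satisfies, so we can impose it in the projection and leave the direction alone. By (2.3), $-d_k$ is then a positive multiple of the residual at a weighted average $x_k\in\mathcal A$ of $y_0,\dots,y_k$. This average will be our output.

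We denote the solution set of (1.1) by $S$ and put $L=\|K\|$ and $R=\operatorname{dist}(y_0,S)$. The first assumption below is in force throughout Section 3. The second is used only where stated.

**Assumption 2.1.** *$S$ is nonempty.*

**Assumption 2.2.** *There is $\mu>0$ such that*

$$\mu\operatorname{dist}(y,S)\le\|H(y)\|\qquad\text{for all }y\in\mathcal A_0:=\{y\in\mathcal A:\|y-y_0\|\le2R\}. \tag{2.4}$$

*We then write $\kappa=L/\mu$.*

By Hoffman's theorem [13], Assumption 2.2 follows from Assumption 2.1 when $\mathcal A$ is a polyhedron. If $y_0\notin S$, then $\kappa\ge1$.

---

**Algorithm 1: Constrained CG**

**Input.** Take $y_0\in\mathcal A$ and $\omega\in\{0,1\}$. Set $x_0=u_0=v_0=y_0$, $B_{-1}=\mathbf R^n$ and $k:=0$.

**Step 1.** If $H(x_k)=0$, stop.

**Step 2.** Define

$$\begin{aligned}B_k&=\{y:\|y-v_k\|\le\|y-u_k\|\},\\ C_k&=\{y\in\mathcal A\cap B_k\cap B_{k-1}:\ H(y)^TH(x_k)=H(y)^TH(u_k)=H(y)^TH(v_k)=0\},\end{aligned} \tag{2.5}$$

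and compute $y_{k+1}=P_{C_k}[(u_k+v_k)/2]$.

**Step 3.** Compute

$$\rho_k=\frac{\|H_{k+1}\|}{\sqrt{\|H_{k+1}\|^2+\|H(x_k)\|^2}},\qquad \theta_k=\begin{cases}\rho_k&\text{if }\omega=1,\\1&\text{if }\omega=0.\end{cases} \tag{2.6}$$

**Step 4.** Set

$$\begin{aligned}x_{k+1}&=y_{k+1}+\rho_k^2(x_k-y_{k+1}),\\ u_{k+1}&=y_{k+1}+\theta_k(u_k-y_{k+1}),\\ v_{k+1}&=y_{k+1}-\theta_k(v_k-y_{k+1}).\end{aligned} \tag{2.7}$$

**Step 5.** Increase $k$ by one and return to **Step 1**.

---

The main method is $\omega=1$, and $\omega=0$ is the variant mentioned above.

**Remark 2.1.** The values of $H$ and $K^TH$ at $x_k,u_k,v_k$ obey the recurrences (2.7). Hence, once $H_0$ is known, $x_k$ costs $k$ products with $K$ and $k$ with $K^T$. If $K$ is symmetric or skew-symmetric, evaluations of $H$ suffice.

Each $B_k$ is a half-space or $\mathbf R^n$, so Step 2 adds five linear constraints to $\mathcal A$ and uses no further product. For a box, an orthant or a simplex, it is a separable convex quadratic program with bounds and a fixed number of other constraints, which takes $O(n)$ operations [19]. For other sets it may cost more than $P_{\mathcal A}$.

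## 3. THEORETICAL RESULTS

We write $r_k=\|H(x_k)\|$. All statements concern the indices that the algorithm reaches. Note that $0\le\rho_k<1$.

**Lemma 3.1.** *Algorithm 1 is well defined, and $x_k,y_k,u_k\in\mathcal A_0$. For every $s\in S$,*

$$\|v_k-s\|\le\|u_k-s\|,\qquad \|y_{k+1}-s\|\le\|u_k-s\|, \tag{3.8}$$

$$\|u_{k+1}-s\|^2\le\|u_k-s\|^2-(1-\theta_k^2)\|v_k-y_{k+1}\|^2. \tag{3.9}$$

*Proof.* Suppose that $S\subseteq B_k\cap B_{k-1}$, which is true for $k=0$. Then $S\subseteq C_k$, so $y_{k+1}$ exists. Put

$$p=u_k-y_{k+1},\quad q=v_k-y_{k+1},\quad z=y_{k+1}-s,\quad D=\|p\|^2-\|q\|^2,\quad\theta=\theta_k.$$

The projection property, the inclusion $y_{k+1}\in B_k$ and the inclusion $s\in B_k$ give, respectively,

$$(p+q)^Tz\ge0,\qquad D\ge0,\qquad D+2(p-q)^Tz\ge0. \tag{3.10}$$

Therefore

$$\|u_{k+1}-s\|^2-\|v_{k+1}-s\|^2=\|z+\theta p\|^2-\|z-\theta q\|^2=\theta^2D+2\theta(p+q)^Tz\ge0.$$

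Thus $S\subseteq B_{k+1}$. This completes the induction and proves the first inequality in (3.8). The second follows from the first and $\|y_{k+1}-s\|\le\|(u_k+v_k)/2-s\|$.

The first and third inequalities in (3.10) give $4p^Tz\ge-D$. Hence

$$\begin{aligned}\|u_k-s\|^2-\|u_{k+1}-s\|^2&=(1-\theta^2)\|p\|^2+2(1-\theta)p^Tz\\&\ge(1-\theta^2)\|q\|^2+(1-\theta)(\tfrac12+\theta)D,\end{aligned}$$

which implies (3.9). Finally, with $s=P_S[y_0]$, all $y_j$ lie within distance $R$ of $s$, so they belong to $\mathcal A_0$. The points $x_k$ and $u_k$ are convex combinations of them. □

**Remark 3.1.** Taking $s=P_S[u_k]$ in (3.8) and using $H(v_k)=K(v_k-s)$, we get

$$\|H(v_k)\|\le L\operatorname{dist}(u_k,S). \tag{3.11}$$

The possibly infeasible point $v_k$ thus certifies that the feasible point $u_k$ is far from $S$. Slow progress will make this certificate too large to be true.

**Lemma 3.2.** *We have*

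$$r_{k+1}=\rho_kr_k,\qquad \|H_{k+1}\|^2=\frac{r_{k+1}^2}{1-\rho_k^2}, \tag{3.12}$$

$$\begin{aligned}\|H(u_{k+1})\|^2&=\theta_k^2\|H(u_k)\|^2+(1-\theta_k)^2\|H_{k+1}\|^2,\\ \|H(v_{k+1})\|^2&=\theta_k^2\|H(v_k)\|^2+(1+\theta_k)^2\|H_{k+1}\|^2.\end{aligned} \tag{3.13}$$

*If $r_k>0$, then $H_0,\dots,H_k$ are nonzero and*

$$\frac1{r_k^2}=\sum_{j=0}^k\frac1{\|H_j\|^2},\qquad \frac{x_k}{r_k^2}=\sum_{j=0}^k\frac{y_j}{\|H_j\|^2}. \tag{3.14}$$

*Proof.* Apply the affine map $H$ to (2.7) and use the orthogonality in (2.5). This gives (3.13) and $r_{k+1}^2=\rho_k^4r_k^2+(1-\rho_k^2)^2\|H_{k+1}\|^2$. Substituting (2.6) gives (3.12). If $r_{k+1}>0$, then $\rho_k^2/r_{k+1}^2=1/r_k^2$ and $(1-\rho_k^2)/r_{k+1}^2=1/\|H_{k+1}\|^2$, so (3.14) follows by induction. □

**Lemma 3.3.** *Let $\omega=1$ and $r_k>0$. Define*

$$t_j=\frac{1-\rho_j}{1+\rho_j}\in(0,1),\qquad U_k=1+\sum_{j<k}t_j,\qquad V_k=1+\sum_{j<k}\frac1{t_j}.$$

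*Then*

$$\|H(u_k)\|^2=U_kr_k^2,\qquad \|H(v_k)\|^2=V_kr_k^2,\qquad U_k\le1+\tfrac12\ln\frac{r_0}{r_k}. \tag{3.15}$$

*Proof.* For the two identities, divide (3.13) by $r_{k+1}^2$, use (3.12), and argue by induction. For the inequality, sum $\ln(r_j/r_{j+1})=2\operatorname{artanh}t_j\ge2t_j$ over $j<k$. □

We first show that Algorithm 1 is an extension of CG.

**Theorem 3.4.** *Let $\mathcal A=\mathbf R^n$ and $\mathcal K_k=\operatorname{span}\{(K^TK)^jK^TH_0:0\le j<k\}$. For either value of $\omega$, the point $x_k$ minimizes $\|H\|$ over $y_0+\mathcal K_k$. That is, $x_k$ is the CGLS iterate.*

*Proof.* Fix $s\in S$ and let $\hat y_j$ be its projection onto $y_0+\mathcal K_j$. If $z\in y_0+\mathcal K_j$, then $K^TH(z)\in\mathcal K_{j+1}$, so

$$H(\hat y_{j+1})^TH(z)=(\hat y_{j+1}-s)^TK^TH(z)=0. \tag{3.16}$$

Assume inductively that the claim holds for $x_k$, that $r_k>0$, and that $y_j=\hat y_j$ and $\|u_j-s\|=\|v_j-s\|$ for $j\le k$. Put $g_j=v_j-u_j\in\mathcal K_j$ and $g_{-1}=0$. Since $\hat y_{k+1}-s\perp\mathcal K_{k+1}$,

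$$B_j=\{y:g_j^T(y-s)\ge0\}=\{y:g_j^T(y-\hat y_{k+1})\ge0\}\qquad(j\le k).$$

Together with (3.16), this gives $\hat y_{k+1}\in C_k$.

Both $\hat y_{k+1}-y_k$ and $K^TH(x_k)$ lie in $\mathcal K_{k+1}\cap\mathcal K_k^\perp$, which has dimension at most one. The second vector is nonzero, because $H(x_k)$ is a nonzero vector in the range of $K$. By (2.7) there are therefore $\alpha\in\mathbf R$ and $\alpha'\ge0$ with

$$\hat y_{k+1}-\tfrac12(u_k+v_k)=\alpha K^TH(x_k)+\alpha'g_{k-1}.$$

This vector has a nonnegative inner product with $y-\hat y_{k+1}$ for every $y\in C_k$. Hence $y_{k+1}=\hat y_{k+1}$. In the notation of Lemma 3.1 we now have $D=0$ and $(p+q)^Tz=0$, so $\|u_{k+1}-s\|=\|v_{k+1}-s\|$.

If $r_{k+1}=0$, the claim for $x_{k+1}$ is clear. Otherwise $H_0,\dots,H_{k+1}$ are nonzero and, by (3.16), orthogonal. So the vectors $y_j-y_0$, $1\le j\le k+1$, are independent and span $\mathcal K_{k+1}$. By (3.14), $H(x_{k+1})^TH_j=r_{k+1}^2$ for all $j\le k+1$. Thus $K^TH(x_{k+1})\perp\mathcal K_{k+1}$, as required. □

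The next two theorems are the main results.

**Theorem 3.5.** *For every closed convex $\mathcal A$ satisfying Assumption 2.1,*

$$\|H(x_k)\|\le\frac{LR}{2k+1-\omega\ln(k+1)}. \tag{3.17}$$

*If $\omega=1$, then $\|H(x_k)\|$, $\|H(u_k)\|$ and $\|u_k-s\|$, for every $s\in S$, are nonincreasing. In that case the algorithm either stops at a solution, or $\{x_k\}$ and $\{u_k\}$ converge to the same solution.*

*Proof.* Let $s=P_S[y_0]$ and $\Phi_k=L^2\|u_k-s\|^2-\|H(v_k)\|^2$. Then $\Phi_0=L^2R^2-r_0^2$, and $\Phi_k\ge0$ by (3.11). Orthogonality gives

$$L^2\|v_k-y_{k+1}\|^2\ge\|H(v_k)-H_{k+1}\|^2=\|H(v_k)\|^2+\|H_{k+1}\|^2.$$

Combining this with (3.9) and (3.13), we obtain

$$\Phi_k-\Phi_{k+1}\ge\big(1-\theta_k^2+(1+\theta_k)^2\big)\|H_{k+1}\|^2=2(1+\theta_k)\|H_{k+1}\|^2.$$

Hence

$$E_k:=r_0^2+\sum_{j<k}2(1+\theta_j)\|H_{j+1}\|^2\le L^2R^2.$$

While $r_k>0$, put $W_k=\sqrt{E_k}/r_k$, so that $W_0=1$. By (3.12) and the Cauchy–Schwarz inequality,

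$$W_{k+1}^2=\frac{W_k^2}{\rho_k^2}+\frac4{1-\rho_k^2}-\frac{2\omega}{1+\rho_k}\ge(W_k+2)^2-2\omega.$$

Let $w_k$ be the denominator in (3.17). Since $w_k+2\ge w_{k+1}\ge k+2$ and $\ln\frac{k+2}{k+1}\ge\frac1{k+2}$,

$$(w_k+2)^2-w_{k+1}^2=\omega\,(w_k+2+w_{k+1})\ln\frac{k+2}{k+1}\ge2\omega.$$

By induction $W_k\ge w_k$, which proves (3.17).

Now let $\omega=1$. Monotonicity of $r_k$ and $\|u_k-s\|$ follows from (3.12) and (3.9). Monotonicity of $\|H(u_k)\|$ follows from (3.15), since $U_{k+1}\le(1+t_k)U_k$ and $(1+t_k)\rho_k^2\le1$; if $\rho_k=0$, then $H(u_{k+1})=0$.

If the algorithm does not stop, then $r_k\to0$, and (3.15) gives $H(u_k)\to0$. The bounded sequence $\{u_k\}$ therefore has an accumulation point $\bar y\in S$, and (3.9) gives $u_k\to\bar y$. Then $y_k\to\bar y$ by (3.8), and $x_k\to\bar y$ by (3.14). □

**Theorem 3.6.** *Let $\omega=1$ and suppose that Assumptions 2.1 and 2.2 hold. Then, for $k\ge1$,*

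$$\|H(x_k)\|\le e\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|H(y_0)\|. \tag{3.18}$$

*Proof.* We may assume $r_k>0$. By (3.11) and (2.4), $\|H(v_k)\|\le\kappa\|H(u_k)\|$, that is, $V_k\le\kappa^2U_k$. Let $t\in(0,1)$ be the mean of $t_0,\dots,t_{k-1}$ and let $a=1/\kappa$. Since $\sum_{j<k}1/t_j\ge k/t$, we have $a^2(1+k/t)\le1+kt$, or

$$k(a^2-t^2)\le t(1-a^2).$$

This rules out $a=1$. If $t<a$, it gives

$$k(\operatorname{artanh}a-\operatorname{artanh}t)\le\frac{k(a-t)}{1-a^2}\le\frac t{a+t}\le\frac12.$$

The left side is also at most $\frac12$ when $t\ge a$. By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$\ln\frac{r_0}{r_k}=2\sum_{j<k}\operatorname{artanh}t_j\ge2k\operatorname{artanh}t\ge2k\operatorname{artanh}a-1=k\ln\frac{\kappa+1}{\kappa-1}-1.\qquad\square$$

The same algorithm adapts to weaker error bounds. The order in part (ii) below is the one obtained with restarts in [24].

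**Theorem 3.7.** *Let $\omega=1$.*

*(i) Suppose that $\operatorname{dist}(y,S)\le\|H(y)\|/\mu+\Delta$ on $\mathcal A_0$, with $\mu>0$ and $\Delta\ge0$. For $0<\varepsilon<r_0$, the first index $N$ with $r_N\le\varepsilon$ satisfies*

$$N\le\frac L\mu\,\tau+\frac{L\Delta}{\varepsilon}\sqrt\tau,\qquad \tau=1+\tfrac12\ln\frac{r_0}\varepsilon. \tag{3.19}$$

*(ii) Suppose that $\operatorname{dist}(y,S)\le c\|H(y)\|^\gamma$ on $\mathcal A_0$, with $0<\gamma<1$. Then $r_k=O(k^{-1/(1-\gamma)})$.*

*Proof.* (i) Take $k=N-1$. By (3.11) and (3.15), $\sqrt{V_k}\le(L/\mu)\sqrt{U_k}+L\Delta/\varepsilon$ and $U_k\le\tau$. The Cauchy–Schwarz inequality gives $N\le\sqrt{U_kV_k}$, and (3.19) follows.

(ii) We may assume that the algorithm does not stop. Put $m_j=1/r_j$ and $m_{-1}=0$. By (2.7) and (3.12),

$$m_ku_k=\sum_{j=0}^k(m_j-m_{j-1})y_j=\sum_{j=0}^k\frac{m_j^2x_j-m_{j-1}^2x_{j-1}}{m_j+m_{j-1}}=\sum_{j=0}^k\pi_jx_j,$$

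where $\pi_j$ collects the coefficients of $x_j$. Since $\{m_j\}$ increases, $\pi_j\ge0$. Also $\pi_0+\dots+\pi_j\le m_j$, with equality for $j=k$. Convexity of the distance function gives

$$\sqrt{V_k}\le Lm_k\operatorname{dist}(u_k,S)\le Lc\sum_{j=0}^k\pi_jm_j^{-\gamma}\le Lc\int_0^{m_k}z^{-\gamma}\,dz=\frac{Lc}{1-\gamma}m_k^{1-\gamma}.$$

Suppose that $\nu+1$ of the numbers $m_j$ lie in $[2^im_0,2^{i+1}m_0)$. Over the $\nu$ steps between them, $\sum t_j\le\frac12\ln2<1$, so $\nu^2\le\sum1/t_j$. The bound on $V_k$ then gives $\nu=O(2^{i(1-\gamma)})$. Summing over $i\le\log_2(m_k/m_0)$ yields $k=O(m_k^{1-\gamma})$. □

By *full orthogonalization* we mean replacing the three equations in (2.5) by $H(y)^TH_j=0$ for $0\le j\le k$. The storage and the number of constraints then grow with $k$.

**Theorem 3.8.** *With full orthogonalization, Theorems 3.5–3.7 remain valid, and*

$$\|H(x_k)\|\le\sigma_{k+1}R.$$

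*In particular, for every closed convex $\mathcal A$ satisfying Assumption 2.1, a solution is found within $\operatorname{rank}K$ iterations.*

*Proof.* The new equations hold on $S$. They imply the old ones, because $x_k,u_k,v_k$ are affine combinations of $y_0,\dots,y_k$. So the proofs of Lemmas 3.1–3.3 and Theorems 3.5–3.7 are unchanged.

If $r_k>0$, then $H_0,\dots,H_k$ are orthogonal and nonzero. Their span contains a unit vector $z$ orthogonal to the first $k$ left singular vectors of $K$, and then $\|K^Tz\|\le\sigma_{k+1}$. With $s=P_S[y_0]$, Lemma 3.1 gives $|z^TH_j|=|z^TK(y_j-s)|\le\sigma_{k+1}R$. By (3.14),

$$1=\sum_{j=0}^k\frac{(z^TH_j)^2}{\|H_j\|^2}\le\frac{\sigma_{k+1}^2R^2}{r_k^2}.\qquad\square$$

## 4. COMPARISON WITH OTHER METHODS

We compare methods by their guarantees; no numerical experiments are reported. The following lower bounds are classical in substance, being due to Greenbaum [9] and Nemirovsky [22]. We include a proof in order to fix the exact count of products.

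**Proposition 4.1.** *Let $k\ge1$, $m=n\ge4k+3$, $\mathcal A=\mathbf R^n$ and $y_0=0$. Consider a deterministic method that receives $b$, makes $2k$ products with $K$ or $K^T$, and returns a point $x$.*

*(i) For any $L,R>0$ there is a solvable problem with these constants on which $\|H(x)\|\ge LR/(2k+1)$.*

*(ii) For any $L>\mu>0$ there is a solvable problem with $\|K\|=L$ and $b\ne0$, satisfying (2.4), on which $\|H(x)\|\ge\big(\frac{\kappa-1}{\kappa+1}\big)^k\|H(y_0)\|$.*

*Proof.* We choose a polynomial $p$ of degree $k$ with $p(0)=1$, and nodes $\lambda_0>\dots>\lambda_k>0$ at which its sign alternates. For (i), take

$$p(\lambda)=\frac{(-1)^kL\,T_{2k+1}(\sqrt\lambda/L)}{(2k+1)\sqrt\lambda},\qquad \sqrt{\lambda_i}=L\cos\frac{i\pi}{2k+1}.$$

For (ii), take the Chebyshev polynomial of $[\mu^2,L^2]$, normalized at $0$, and its extreme points in that interval. Put $G=\operatorname{diag}(\sqrt{\lambda_i})$ and define $\hat b$, up to a positive factor, by

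$$\hat b_i^{-2}=\lambda_i\,|p(\lambda_i)|\prod_{j\ne i}|\lambda_i-\lambda_j|.$$

For a polynomial $g$ of degree less than $k$, the sum $\sum_i\hat b_i^2\lambda_ip(\lambda_i)g(\lambda_i)$ is a multiple of the $k$th divided difference of $g$, so it vanishes. Thus $p$ minimizes $\|p(G^2)\hat b\|$ among polynomials of degree at most $k$ with value $1$ at $0$. In case (i) the minimum is $L\|G^{-1}\hat b\|/(2k+1)$, and we scale $\hat b$ so that $\|G^{-1}\hat b\|=R$. In case (ii) it is

$$\|\hat b\|\Big/T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|\hat b\|.$$

Orthonormalize $\hat b,G^2\hat b,\dots$ to get $f_0,\dots,f_k$, and $G\hat b,G^3\hat b,\dots$ to get $e_1,\dots,e_{k+1}$. In these bases $G$ is bidiagonal: it couples only neighbours in the list $f_0,e_1,f_1,\dots,f_k,e_{k+1}$. Every $z\perp e_{k+1}$ has $\|Gz-\hat b\|\ge\|p(G^2)\hat b\|$.

Let $K$ have the same bidiagonal matrix with respect to an orthonormal list in $\mathbf R^n$, again denoted $f_0,e_1,\dots,e_{k+1}$, and let $K$ vanish on the orthogonal complement of the $e_j$. Fix $f_0$ and $b=\|\hat b\|f_0$ in advance. Fix the next member of the list each time the method submits a vector for multiplication, and fix the last when it submits its output. Choose each new member orthogonal to all earlier members and all submitted vectors, which is possible since $n\ge4k+3$.

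Each answer involves only members already fixed, so all answers agree with the final $K$. The output is orthogonal to $e_{k+1}$, which gives both bounds. The nonzero singular values of $K$ are the numbers $\sqrt{\lambda_i}$, so the problem has the stated constants. □

Thus (3.17) with $\omega=0$ is exactly the best deterministic guarantee that holds for all convex sets and dimensions. Also, (3.18) is within the factor $e$ of the best one for every $k$.

**TABLE 1.** Guarantees for (1.1) with affine $H$. Each iteration uses two products. The first two rows use $P_{\mathcal A}$, whereas Algorithm 1 uses $P_{C_k}$.

| Method | Residual after $k$ iterations | Iterations per unit of $\ln(1/\varepsilon)$ under (2.4), for large $\kappa$ | Constants supplied |
|---|---|---|---|
| FISTA [2]; restarted [21] | $2LR/(k+1)$ | $\approx2e\kappa$ | $L$; also $\mu$ for restarts |
| OptISTA [14] | $\approx\sqrt2LR/k$ | – | $L$ and $k$ |
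| Algorithm 1, $\omega=1$ | $LR/(2k+1-\ln(k+1))$ | $\approx\kappa/2$ | none |
| Algorithm 1, $\omega=0$ | $LR/(2k+1)$ | – | none |
| Lower bound | $LR/(2k+1)$ | $\approx\kappa/2$ | any |

## 5. APPLICATION IN NONLINEAR EQUATIONS

Let $F:\mathbf R^n\to\mathbf R^m$ have a locally Lipschitz Jacobian $J$, and let $S_F=\{y\in\mathcal A:F(y)=0\}$. We use a Newton-type outer iteration, in the spirit of constrained Levenberg–Marquardt methods [15].

Given $z_i\in\mathcal A$ with $f_i:=\|F(z_i)\|>\varepsilon$, apply Algorithm 1 with $\omega=1$ and starting point $(z_i,0)$ to

$$F(z_i)+J(z_i)(y-z_i)+f_i^{1/4}w=0,\qquad y\in\mathcal A,\quad\|w\|\le f_i^{3/2}. \tag{5.20}$$

Stop it when $r_k\le\varepsilon_i:=\max\{f_i^{3/2},\varepsilon/2\}$, and let $z_{i+1}$ be the $y$-part of $x_k$. Each inner iteration uses one product with $J(z_i)$ and one with its transpose.

**Theorem 5.1.** *Let $\bar y\in S_F$. Suppose that $\|J(y)\|\le L$ and $\mu\operatorname{dist}(y,S_F)\le\|F(y)\|$ for all $y\in\mathcal A$ near $\bar y$, where $\mu>0$. If $z_0\in\mathcal A$ is sufficiently close to $\bar y$, the method reaches $f_i\le\varepsilon$ after at most*

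$$\frac L{2\mu}\ln\frac1\varepsilon+O\Big(\sqrt{\ln\tfrac1\varepsilon}\Big)\qquad(\varepsilon\to0)$$

*inner iterations in total.*

*Proof.* Put $c=5(1+1/\mu)$. Choose a ball about $\bar y$ so small that every $z\in\mathcal A$ in it, with $f=\|F(z)\|$, has two properties. First, $f^{1/4}\le\frac12\min\{1,\mu\}$. Second, within distance $cf$ of $z$, the hypotheses hold and the linearization of $F$ at $z$ has error at most $f^{7/4}$.

Let $z=z_i$ lie in this ball. Every $s\in S_F$ within distance $cf$ of $z$ is the $y$-part of a solution of (5.20). So (5.20) is solvable, with $R\le f/\mu+f^{3/2}\le cf/5$.

Let $(y,w)$ be feasible and within distance $2R$ of $(z,0)$, and let $r$ be the norm of its residual in (5.20). Then $\|F(y)\|\le r+2f^{7/4}$. A point of $S_F$ nearest to $y$ lies within $4R+f/\mu\le cf$ of $z$. Hence the distance from $(y,w)$ to the solution set of (5.20) is at most

$$\|F(y)\|/\mu+2f^{3/2}\le r/\mu+3f^{3/2}.$$

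The matrix of (5.20) has norm at most $L+f^{1/4}$. By Theorem 3.7(i), the number of inner iterations is at most

$$(L+f_i^{1/4})\big(\tau_i/\mu+3\sqrt{\tau_i}\big),\qquad \tau_i=1+\tfrac12\ln(f_i/\varepsilon_i). \tag{5.21}$$

Moreover, $\|z_{i+1}-z_i\|\le cf_i$ and $f_{i+1}\le\varepsilon_i+2f_i^{7/4}\le2\varepsilon_i$. So either $f_{i+1}\le\varepsilon$ or $f_{i+1}\le f_i^{5/4}\le f_i/2$. The total displacement is at most $2cf_0$, and all $z_i$ stay in the ball if $z_0$ is close enough to $\bar y$.

Until termination, the numbers $\ln(1/f_i)$ grow at least geometrically and stay below $\ln(1/\varepsilon)$. There are therefore $O(\ln\ln(1/\varepsilon))$ outer steps. Since $\tau_i\le1+\frac14\ln(1/f_i)$, we have $\sum\sqrt{\tau_i}=O(\sqrt{\ln(1/\varepsilon)})$ and $\sum f_i^{1/4}\tau_i=O(1)$. Since $\varepsilon_i\ge\frac12\max\{f_{i+1},\varepsilon\}$, telescoping gives $\sum\tau_i\le\frac12\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$. Summing (5.21) completes the proof. □

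## 6. APPLICATION IN IMAGE RESTORATION

Consider data $b=Ky^\dagger+\nu$, where $y^\dagger$ is the true image, $K$ is the blur and $\nu$ is noise.

Suppose first that $y^\dagger\in\mathcal A$, $\|K\|\le1$ and $\|\nu\|\le\delta$, with $\delta>0$ known. Apply Algorithm 1 with $\omega=1$ and starting point $(y_0,0)$ to

$$Ky+w=b,\qquad y\in\mathcal A,\quad\|w\|\le\delta. \tag{6.22}$$

**Corollary 6.1.** *Suppose that $r_0>\delta$. Let $N$ be the first index with $r_N\le\delta$, and let $x\in\mathcal A$ be the image part of $x_N$. Then $\|Kx-b\|\le2\delta$, the error $\|u_k-(y^\dagger,\nu)\|$ is nonincreasing, and*

$$N\le\sqrt2\,\big(1+\|y_0-y^\dagger\|/\delta\big).$$

*If also $\mu\|y-y^\dagger\|\le\|K(y-y^\dagger)\|$ on $\mathcal A$, with $0<\mu\le1$, then*

$$\|x-y^\dagger\|\le\frac{3\delta}\mu,\qquad N\le\frac{5\sqrt2}\mu\Big(1+\tfrac12\ln\frac{r_0}\delta\Big).$$

*Proof.* The pair $(y^\dagger,\nu)$ solves (6.22), whose matrix has norm at most $\sqrt2$. The first assertions follow from $\|w\|\le\delta$ and Theorem 3.5, since the denominator in (3.17) is at least $k+1$.

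Under the additional hypothesis, a feasible pair $(y,w)$ with residual norm $r$ has $\|y-y^\dagger\|\le(r+2\delta)/\mu$ and $\|w-\nu\|\le2\delta$. This gives the error estimate, and Theorem 3.7(i) applies with $\Delta=4\delta/\mu$. □

The model used in [20] is instead the penalized problem

$$\min_y\ \tfrac12\|Ky-b\|^2+\lambda\|y\|_1. \tag{6.23}$$

Its residual at a solution is unknown, so the equations in (2.5) are not available. We replace them by fixed multipliers, following the principle of Drori and Taylor [6]. This works for every inclusion

$$0\in G(y)+\mathcal N(y),\qquad G(y)=My-c, \tag{6.24}$$

where $\mathcal N$ is maximal monotone and $M$ is symmetric with spectrum in a known interval $[\ell,\Lambda]$, $0\le\ell<\Lambda$.

---

**Algorithm 2: Version with prescribed coefficients**

**Input.** Take $y_0\in\mathbf R^n$. Set $x_0=v_0=y_0$, $\alpha_0=\beta_0=1$ and $k:=0$.

**Step 1.** With $\eta_k=\ell\alpha_k+\Lambda\beta_k$, compute

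$$y_{k+1}=\Big(I+\frac{\alpha_k+\beta_k}{\eta_k}\mathcal N\Big)^{-1}\Big[\frac{\alpha_k(\ell x_k-G(x_k))+\beta_k(\Lambda v_k-G(v_k))}{\eta_k}\Big].$$

**Step 2.** Set $\tau_{k+1}=\eta_k/(\Lambda-\ell)$, $\ \alpha_{k+1}=2\tau_{k+1}+\alpha_k$, $\ \beta_{k+1}=2\tau_{k+1}-\beta_k$, and

$$x_{k+1}=\frac{2\tau_{k+1}y_{k+1}+\alpha_kx_k}{\alpha_{k+1}},\qquad v_{k+1}=\frac{2\tau_{k+1}y_{k+1}-\beta_kv_k}{\beta_{k+1}}.$$

**Step 3.** Increase $k$ by one and return to **Step 1**.

---

An iteration uses one product with $M$ and one resolvent. By induction $\tau_{k+1}\ge\beta_k$, so all the weights are positive.

**Theorem 6.2.** *For every solution $s$ of (6.24), Algorithm 2 satisfies*

$$\|y_k-s\|\le\|y_0-s\|\Big/T_k\Big(\frac{\Lambda+\ell}{\Lambda-\ell}\Big). \tag{6.25}$$

*If it is run with $\ell=0$, then also*

$$\|M^{1/2}(x_k-s)\|\le\frac{\sqrt\Lambda\,\|y_0-s\|}{2k+1}. \tag{6.26}$$

*Proof.* Put $X_k=\alpha_k(x_k-s)$, $Z_k=\beta_k(v_k-s)$ and $Y=\tau_{k+1}(y_{k+1}-s)$. Then $X_{k+1}=2Y+X_k$ and $Z_{k+1}=2Y-Z_k$. Define a seminorm on pairs by

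$$|(X,Z)|^2=X^T(M-\ell I)X+Z^T(\Lambda I-M)Z,$$

and let $\Psi_k=|(X_k,Z_k)|^2$. Expanding gives

$$\Psi_{k+1}-\Psi_k=4Y^T\big[(M-\ell I)X_k-(\Lambda I-M)Z_k+(\Lambda-\ell)Y\big].$$

Since $(\Lambda-\ell)\tau_{k+1}=\eta_k$, the bracket equals

$$\eta_ky_{k+1}-\alpha_k(\ell x_k-G(x_k))-\beta_k(\Lambda v_k-G(v_k))-(\alpha_k+\beta_k)G(s).$$

By Step 1 this is $-(\alpha_k+\beta_k)(\xi+G(s))$ for some $\xi\in\mathcal N(y_{k+1})$. Since $-G(s)\in\mathcal N(s)$, monotonicity gives $\Psi_{k+1}\le\Psi_k$. Hence

$$\Psi_k\le\Psi_0=(\Lambda-\ell)\|y_0-s\|^2.$$

If $\ell=0$, then $\beta_k=1$ and $\alpha_k=2k+1$, and (6.26) follows. For any $\ell$, the triangle inequality gives

$$2\sqrt{\Lambda-\ell}\,\|Y\|=|(X_{k+1}-X_k,\ Z_{k+1}+Z_k)|\le\sqrt{\Psi_{k+1}}+\sqrt{\Psi_k}\le2\sqrt{\Psi_0}.$$

Thus $\tau_{k+1}\|y_{k+1}-s\|\le\|y_0-s\|$.

It remains to identify $\tau_k$. The scalar recurrences extend to $k=-1$ with $\alpha_{-1}=-1$, $\beta_{-1}=1$ and $\tau_0=1$. For $k\ge1$ they give $\alpha_k-\alpha_{k-2}=2(\tau_k+\tau_{k-1})$ and $\beta_k-\beta_{k-2}=2(\tau_k-\tau_{k-1})$. Substituting these into $(\Lambda-\ell)(\tau_{k+1}-\tau_{k-1})=\eta_k-\eta_{k-2}$ yields

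$$\tau_{k+1}=2\tau_1\tau_k-\tau_{k-1},\qquad\tau_1=\frac{\Lambda+\ell}{\Lambda-\ell}.$$

Therefore $\tau_k=T_k(\tau_1)$, which proves (6.25). □

Estimate (6.25) is the bound of the Chebyshev semi-iterative method for linear systems [8], unchanged by the nonlinear term. For $\ell>0$ its factor per step is $(\sqrt\Lambda-\sqrt\ell)/(\sqrt\Lambda+\sqrt\ell)$. When $\ell/\Lambda$ is small, this is about the square of $1-\sqrt{\ell/\Lambda}$, the best factor possible for general smooth strongly convex functions [7].

For (6.23), take $M=K^TK$, $c=K^Tb$, $\ell=0$, $\Lambda=\|K\|^2$ and $\mathcal N=\lambda\partial\|\cdot\|_1$. Step 1 is then soft thresholding, and for every minimizer $s$ and every $\lambda\ge0$,

$$\|K(x_k-s)\|\le\frac{\|K\|\,\|y_0-s\|}{2k+1}.$$

This bounds the error in the fitted data, not the gap in the objective. By Proposition 4.1(i), no deterministic method with $2k$ products has a smaller bound valid for all $\lambda\ge0$ and all dimensions.

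## 7. CONCLUSIONS

Imposing the descent identity through the projection leads to a CG method for solvable linear equations on any closed convex set. With short recurrences and no spectral information, it has the optimal Chebyshev rate under an error bound and an asymptotically optimal residual without one. A variant is exactly optimal in the latter setting, and full orthogonalization adds finite termination and adaptation to the singular values.

These results count matrix products, and they assume exact arithmetic and exact projections onto the sets $C_k$. For nonlinear problems we obtained a local result that uses Jacobian products, and a global result for a symmetric positive semidefinite linear part plus a maximal monotone term, which uses spectral bounds. We do not claim these rates for a general monotone operator known only through its values.
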